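# Limits of controllability criteria for networked MIMO chains and cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

For a directed chain of identical single-input/single-output (SISO) linear systems, a few rank tests on one node settle controllability for every length. This paper asks how far such criteria extend to multi-input/multi-output (MIMO) nodes when the placement of the driven nodes may vary. We show that: 1) for nodes with one external input and arbitrary coupling, one explicit index determines all controllable placements on chains; 2) for integer nodes with two external inputs and a fixed, very large state dimension, it is undecidable whether a given node has the same controllable placements as one fixed node, both on chains and on unit-weight cycles; 3) for integer nodes with 162 states and 90 inputs, it is undecidable whether every unit-weight cycle with no two adjacent undriven nodes is controllable; 4) on chains, this last question is undecidable if the first three nodes are required to be driven, but reduces to one rank test if only the first one or two are.

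## 1 Introduction

Many large networks are assembled from copies of a single device. It is then natural to examine the device once, in the hope of learning which networks built from it are controllable. The Popov–Belevitch–Hautus (PBH) test [2] settles any one given network, but it does not by itself settle an infinite family.

Wang, Chen, Wang and Tang [1] obtained criteria of this kind for identical linear time-invariant nodes. For SISO nodes, they reduced the controllability of a chain driven at its head, of any length, to three rank conditions on the node. They also gave a node-sized criterion for cycles. Their examples show that the three conditions are not sufficient for MIMO nodes. This leaves open whether a more elaborate test on the node could replace them.

Later work treats one-dimensional communication [3] and gives necessary and sufficient conditions for a given MIMO network [4, 5]. Xue and Roy [6] identified network-invariant modes, which force a positive fraction of the nodes to be driven. The closest lower bounds concern a single finite system. Choosing the fewest actuated states is NP-hard [7], and structural controllability with high-rank parameter dependence is at least as hard as symbolic determinant identity testing [8]. Neither result excludes a finite test covering all lengths and placements. Indeed, a similar question in time has a positive answer: Jungers, Kundu and Heemels [9] proved that controllability under all input dropout patterns allowed by an automaton is decidable.

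This paper shows that no such test exists for networked MIMO systems, even on directed chains and cycles. For chains, two sharp thresholds are found.

1. *The number of external inputs.* With one input, the controllable placements have an explicit description (Theorem 1). With two inputs, no algorithm can tell whether they are described by one fixed spacing rule (Theorem 2).
2. *The number of driven nodes at the head.* Suppose that actuators may fail, but never at two adjacent nodes. Whether all such failures are tolerated is undecidable if the first three actuators cannot fail (Theorem 3). It is decidable if only the first one or two cannot fail (Theorem 4).

Both undecidability results are for integer nodes of fixed dimension, and both also hold on unit-weight cycles, where no head condition is needed. The nodes constructed are not generic, since they have a network-invariant mode. On chains this is unavoidable (Remark 3.1).

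Reductions from matrix product problems are a familiar source of undecidability in control [10]. The difficulty here is that the network has no switching and all its nodes are equal, so the order of the factors must be encoded by the positions of the undriven nodes.

Section 2 gives the model and a basic family of nodes. Section 3 contains the main results, and Section 4 concludes.

## 2 Preliminaries and the networked system

### 2.1 Preliminaries

The spectrum of $A$ is $\sigma(A)$, and the support of a sequence $w$ is $\operatorname{supp}w$. Given a set $\mathcal D$ of positive integers, a set of integers is *$\mathcal D$-free* if no difference of two of its elements lies in $\mathcal D$.

For matrices $Y_1,Y_2$ and a word $\omega=\nu_1\cdots\nu_k$ over $\{1,2\}$, put $Y_\omega=Y_{\nu_1}\cdots Y_{\nu_k}$. A pair $Y_1,Y_2\in\mathbb Z^{9\times9}$ is called *solvable* if $(Y_\omega)_{11}=0$ for some nonempty word $\omega$. The only undecidability result used below is the following.

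**Fact** (Cassaigne, Halava, Harju and Nicolas [11]). *No algorithm decides whether a given pair of $9\times9$ integer matrices is solvable.*

### 2.2 The networked system model

The model is that of [1]:
$$
\dot x_i=Ax_i+\sum_{j=1}^N\beta_{ij}HCx_j+\delta_iBu_i,\qquad i=1,\dots,N, \tag{1}
$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^p$ and $\delta_i\in\{0,1\}$. The quadruple $(A,B,H,C)$ is called the *node*, and it is an *integer node* if all its entries are integers. A *placement* is specified by $N$ and the set of undriven nodes
$$
S=\{i:\delta_i=0\}.
$$

In a *chain*, the nonzero weights are $\beta_{21},\dots,\beta_{N,N-1}$. In a *cycle*, $N\ge2$ and $\beta_{1N}$ is also nonzero. Put $c=\beta_{1N}\beta_{21}\cdots\beta_{N,N-1}$, so that $c=0$ for a chain.

Apply the PBH test, and multiply the $i$th block of a left eigenvector by $\beta_{21}\cdots\beta_{i,i-1}$. It follows that (1) is uncontrollable if and only if, for some $s\in\mathbb C$, the equations
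$$
\begin{aligned}
&\alpha_i(sI-A)=\alpha_{i+1}HC\quad(1\le i\le N),\qquad \alpha_{N+1}=c\,\alpha_1,\\
&\alpha_iB=0\quad(i\notin S)
\end{aligned} \tag{2}
$$
have a nonzero solution in row vectors $\alpha_i\in\mathbb C^{1\times n}$. Such a solution is called a *witness at $s$*.

Let $\tau$ be the shift $(\tau z)_i=z_{i+1}$, with $z_{N+1}=cz_1$. The same symbol denotes the ordinary shift on sequences indexed by $\mathbb Z$. For sequences of length $N$ and any $k\ge1$,
$$
s\ne0,\quad (s+\tau)^kz=0,\quad z_i=0\text{ for some }i\quad\Longrightarrow\quad z=0. \tag{3}
$$
To see this, note that $\tau^N=cI$. If $c=0$, then $s+\tau$ is invertible. Otherwise $\tau$ is diagonalizable, so $\tau z=-sz$ and $z_j=(-s)^{j-1}z_1$ for all $j$.

The next lemma unrolls a weakly coupled cycle.

**Lemma 2.1.** *From an integer node one can compute an integer $\Lambda\ge1$ with the following property. If a cycle with $|c|\le\Lambda^{-N}$ has a witness at $0$, then some nonzero finitely supported sequence $(\alpha_i)_{i\in\mathbb Z}$ satisfies*
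$$
\alpha_iA+\alpha_{i+1}HC=0\quad(i\in\mathbb Z),\qquad \alpha_iB=0\quad(i\notin S+N\mathbb Z).
$$

*Proof.* Let $\rho$ be one plus the sum of the absolute values of the entries of $A$, $HC$ and $B$, and put $\Lambda=\rho^n$. At $s=0$, (2) is a linear system in $nN$ unknowns. Each of its minors of order $nN$ is an integer polynomial in $c$ whose coefficients have absolute sum at most $\Lambda^N$.

A nonzero polynomial of this kind has no root with $0<|c|\le\Lambda^{-N}$, because its lowest term dominates the others. Hence all these minors vanish identically.

The system therefore has a nonzero solution $\alpha_1(c),\dots,\alpha_N(c)$ that is polynomial in the indeterminate $c$. After division by a power of $c$, it is nonzero at $c=0$. Extend it to all $i\in\mathbb Z$ by $\alpha_{i+N}(c)=c\,\alpha_i(c)$. These Laurent polynomials satisfy the required equations. So do their constant terms, which form a nonzero finitely supported sequence. ∎

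Replacing $A$ by $\Lambda A$ has the same effect on controllability as dividing all weights by $\Lambda$. It changes nothing on chains, and it replaces $c$ by $c\Lambda^{-N}$ on cycles. This step will be called *rescaling*.

### 2.3 Some motivating examples

**Example 2.1.** Let $g(t)=g_0+g_1t+\dots+g_dt^d$, where $d\ge1$ and $g_d$ may be zero. Define a two-input node $\Sigma[g]$ of dimension $d+1$ by
$$
A=\begin{bmatrix}0&0\\ I_d&0\end{bmatrix},\quad
B=\begin{bmatrix}1&g_0\\0&g_1\\ \vdots&\vdots\\0&g_d\end{bmatrix},\quad
H=\begin{bmatrix}-I_d&0\\0&0\end{bmatrix},\quad C=I .
$$
Write $\alpha_i=(\alpha_i^0,\dots,\alpha_i^d)$ and $w=\alpha^0$. The first line of (2) becomes
$$
\alpha^k=(s+\tau)^kw\quad(0\le k\le d),\qquad s(s+\tau)^dw=0 .
$$
Thus, when $|c|\le1$, all eigenvalues of the network lie in the closed unit disc. If some node is driven, (3) excludes witnesses at $s\ne0$. At $s=0$, one has $\alpha_iB=(w_i,(g(\tau)w)_i)$. Therefore the network is uncontrollable if and only if some $w\ne0$ satisfies
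$$
Z_g(w):=\operatorname{supp}w\ \cup\ \operatorname{supp}g(\tau)w\ \subseteq\ S. \tag{4}
$$

**Example 2.2.** Take $g=t^d$. By (4), a chain is controllable exactly when its first $d$ nodes are driven and no two undriven nodes are at distance $d$. A cycle is controllable exactly when $S+N\mathbb Z$ is $\{d\}$-free. So two inputs already let a node detect the distance between two undriven nodes anywhere in the network.

## 3 Main Results

### 3.1 Nodes with one external input

Write
$$
\det(sI-A-tHC)=\sum_{k\ge0}\chi_k(s)t^k .
$$
Let $\kappa$ be the least $k$ such that $\chi_0,\dots,\chi_k$ have no common root, with $\kappa=\infty$ if there is no such $k$. Then $\kappa\in\{1,\dots,n,\infty\}$, and $\kappa$ is computable for integer nodes. The following elementary result marks the positive side of the first threshold.

**Theorem 1.** *Let $p=1$, with $H$ and $C$ arbitrary. A chain is controllable if and only if $(A,B)$ is controllable and the first $\min(\kappa,N)$ nodes are driven.*

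*Proof.* If $(A,B)$ is uncontrollable, there is a witness supported on node 1. Assume that $(A,B)$ is controllable. A witness for a chain requires $s\in\sigma(A)$, so fix such an $s$.

Put $\Pi(t)=sI-A-tHC$, and let $\kappa_s$ be the order of vanishing of $\det\Pi(t)$ at $t=0$. Then $\kappa=\max_{s\in\sigma(A)}\kappa_s$. With $\alpha(t)=\sum_i\alpha_it^{N-i}$, the first line of (2) reads
$$
\alpha(t)\Pi(t)\equiv0\pmod{t^N}. \tag{5}
$$

Since $p=1$, the matrix $\Pi(0)$ has rank $n-1$. Its Smith form over formal power series is therefore
$$
\Pi=U_1\operatorname{diag}(1,\dots,1,t^{\kappa_s})U_2,
$$
where $U_1,U_2$ are invertible and $t^\infty=0$. Let $\xi(t)$ be the last row of $U_1^{-1}$. Modulo $t^N$, the solutions of (5) are $\alpha=\varphi\xi$, where $\varphi$ is any multiple of $t^{N-\min(\kappa_s,N)}$.

The vector $\xi(0)$ is a left eigenvector of $A$, so $\xi(0)B\ne0$ and $\xi(t)B$ is a unit. Hence the numbers $\alpha_iB$ with $i\le\min(\kappa_s,N)$ can be prescribed freely. They determine the solution, and all other $\alpha_iB$ vanish. A witness at $s$ thus exists exactly when one of the first $\min(\kappa_s,N)$ nodes is undriven. ∎

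For a SISO node, $\kappa=1$ if $(A,H)$ is controllable and $(A,C)$ is observable, and $\kappa=\infty$ otherwise. This recovers the chain criterion of [1].

**Remark 3.1.** The case $\kappa=\infty$ means that $A+tHC$ has an eigenvalue independent of $t$, which is a network-invariant mode in the terminology of [6]. If $\kappa<\infty$, multiplying (5) by the adjugate of $\Pi$ gives $\alpha_i=0$ for $i>\kappa$, for any $p$. Without such a mode, therefore, only the first $n$ nodes of a chain matter.

### 3.2 Nodes with two external inputs

Two lemmas are needed. The first expresses matrix products through one scalar convolution. It uses Turakainen's device for making matrices positive [12] and the standard Sidon-set idea of identifying a pair of points by their difference.

**Lemma 3.1.** *There are an integer $r\ge1$ and a finite set $\mathcal D_0$ of positive integers with the following property. From $Y_1,Y_2$ one can compute integers $h_k$, zero for $|k|>r$, such that the pair is solvable if and only if*
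$$
\det[h_{y-x}]_{x,y\in T}=0
$$
*for some nonempty finite $\mathcal D_0$-free set $T\subset\mathbb Z$.*

*Proof.* **Step 1: positive matrices.** Let $J$ be the $162\times162$ matrix with all entries $1/162$. Put
$$
K=\tfrac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad M_\nu=J+\varepsilon K\otimes Y_\nu\otimes Y_\nu\quad(\nu=1,2),
$$
with a rational $\varepsilon>0$ so small that all entries of $M_\nu$ are positive. Both $J$ and $K$ are idempotent, and $J$ annihilates the second summand on either side. So, for every nonempty word $\omega$,
$$
162\,(M_\omega)_{1,82}=1-81\,\varepsilon^{|\omega|}(Y_\omega)_{11}^2\le1. \tag{6}
$$

**Step 2: a periodic digraph.** For each $b\in\mathbb Z$, take a *cell* of $q=328$ vertices:
$$
(b,\mathrm{start}),\qquad(b,\mathrm{end}),\qquad(b,\nu,j)\quad(\nu\in\{1,2\},\ 0\le j\le162).
$$
The second coordinate is the *label* of the vertex. For all letters $\nu,\nu'$ and all $j,j'\ge1$, the forward edges are

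- $(b,\mathrm{start})\to(b+1,\nu',j')$, of weight $(M_{\nu'})_{1j'}$;
- $(b,\nu,j)\to(b+1,\nu',j')$, of weight $(M_{\nu'})_{jj'}$;
- $(b,\nu,82)\to(b+1,\mathrm{end})$, of weight $162$.

The backward edges, all of weight 1, are
$$
(b+1,\mathrm{end})\to(b,\nu,0),\qquad(b+1,\nu',0)\to(b,\nu,0),\qquad(b+1,\nu',0)\to(b,\mathrm{start}).
$$
Let $E$ be the weighted adjacency matrix. Call a vertex set *consistent* if its vertices in any one cell have the same label.

Let $V$ be finite and consistent, and consider a directed cycle in $V$. A leftmost vertex of the cycle is entered backward and left forward, so it is a start vertex. From there the cycle runs forward through cells labelled by letters until it reaches an end vertex. It then runs backward through the same cells. By consistency it meets no start vertex until it returns to the original one.

Thus every directed cycle contains exactly one start vertex, and cycles with different start vertices occupy disjoint intervals of cells. Expansion of the determinant over families of disjoint cycles gives
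$$
\det(I-E_V)=\prod_o(1-\gamma_o).
$$
Here $E_V$ is the principal submatrix on $V$, the index $o$ runs over the start vertices in $V$, and $\gamma_o$ is the total weight of the cycles through $o$.

If there is a cycle through $o$, let $\omega$ be the word formed by the labels between $o$ and its end vertex. All weights are positive, so $\gamma_o\le162(M_\omega)_{1,82}$. Equality holds if $V$ contains all vertices with those labels in those cells. By (6), the pair is solvable if and only if $\det(I-E_V)=0$ for some finite consistent $V$.

**Step 3: encoding by distances.** Number the vertices by $\mathbb Z$, cell after cell, in the same order within each cell. Then $E$ is $q$-periodic, and $E_{aa'}=0$ for $|a-a'|\ge2q$. Put
$$
P=7q,\qquad G=4^P,\qquad r=2qG+(G-1)/3 .
$$
Define $\pi:\mathbb Z\to\mathbb Z$ by $\pi(0)=0$ and $\pi(a+1)-\pi(a)=G+4^{\,a\bmod P}$.

For $0<a'-a<P$, call $\pi(a')-\pi(a)$ the *code* of the arc $\{a,\dots,a'-1\}$ of $\mathbb Z/P\mathbb Z$. Its last $P$ digits in base 4 are the indicator of the arc. The code therefore determines $(a,a')$ up to a common shift by a multiple of $P$. Moreover, for $a<a'$,
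$$
\pi(a')-\pi(a)\le r\iff a'-a\le2q,\qquad \pi(a')-\pi(a)\le3r\ \Longrightarrow\ a'-a\le6q<P .
$$
Consequently one may define
$$
h_{\pi(a')-\pi(a)}=(I-E)_{aa'}\quad\text{for all }a,a',
$$
and $h_k=0$ for all other $k$. These numbers vanish for $|k|>r$.

Let $\mathcal D_0$ consist of the integers in $[1,3r]$ that are not of the form $\pi(a')-\pi(a)$ with $\{a,a'\}$ consistent. Neither $r$ nor $\mathcal D_0$ depends on $Y_1,Y_2$. A set $V$ is consistent exactly when $\pi(V)$ is $\mathcal D_0$-free, and the matrix $[h_{y-x}]$ on $\pi(V)$ is $I-E_V$. So a solvable pair yields a set $T$ as required.

Conversely, let $T=\{x_0<\dots<x_m\}$ be $\mathcal D_0$-free with vanishing determinant. A gap larger than $r$ makes the matrix block diagonal, so one may assume that all gaps are at most $r$. Each gap $x_k-x_{k-1}$ is then the code of an arc $I_k$.

A sum of two or three consecutive gaps is at most $3r$, so it is also the code of a proper arc. No carries occur in the last $P$ digits of such a sum. Hence the corresponding arcs are pairwise disjoint, and their union is a proper arc.

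It follows that $I_{k+1}$ is adjacent to $I_k$, and that $I_k$ and $I_{k+2}$ lie on opposite sides of $I_{k+1}$. So the arcs succeed one another in a constant direction. Replacing $T$ by $-T$ reverses this direction and transposes the matrix. One may therefore assume that the direction is increasing.

Then $T$ is a translate of some $\pi(V)$. This $V$ is consistent and $\det(I-E_V)=0$, so the pair is solvable. Finally, multiply all $h_k$ by a common denominator. ∎

Condition (4) sees only the union of two supports. The next lemma adds a marker term to $g$ that keeps the two supports distinguishable. Put $f=10r+1$ and $d=20r+1$, and define
$$
g(t)=t^3+\sum_{|k|\le r}h_kt^{f+10k},
$$
$$
\mathcal D=\{k:1\le k\le3d,\ k\equiv4,5\text{ or }6\ (\mathrm{mod}\ 10)\}\ \cup\ (10\mathcal D_0+3)\ \cup\ \{f\}.
$$
Then $\deg g\le d\le\max\mathcal D$, and $\mathcal D$ does not depend on $Y_1,Y_2$.

**Lemma 3.2.** *The pair $Y_1,Y_2$ is solvable if and only if $Z_g(w)$ is $\mathcal D$-free for some nonzero finitely supported $w:\mathbb Z\to\mathbb C$.*

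*Proof.* All congruences are modulo 10. Write $Z=Z_g(w)$ and $v=g(\tau)w$, so that
$$
v_y=w_{y+3}+\sum_kh_kw_{y+f+10k}. \tag{7}
$$

*Necessity.* Take $T$ from Lemma 3.1 and a nonzero kernel vector $(\zeta_x)_{x\in T}$ of its matrix. Put $w_{10x}=\zeta_x$ for $x\in T$, and $w=0$ elsewhere. By (7),
$$
Z\subseteq10T\ \cup\ (10T-3)\ \cup\ \bigl(10(\mathbb Z\setminus T)-f\bigr).
$$
The three sets have residues $0$, $7$ and $9$, so no difference is congruent to $4$, $5$ or $6$. A difference congruent to $3$ equals $10(x-x')+3$ with $x,x'\in T$, so it is not in $10\mathcal D_0+3$. A difference congruent to $1$ equals $10(x-x')+f$ with $x\in T$ and $x'\notin T$, so it is not $f$. Thus $Z$ is $\mathcal D$-free.

*Sufficiency.* Suppose that $Z$ is $\mathcal D$-free. First, the marker is never cancelled:
$$
w_x\ne0\ \Longrightarrow\ x-3\in Z. \tag{8}
$$
Otherwise $v_{x-3}=0$, and (7) gives $x'\in\operatorname{supp}w$ with $x'\equiv x-2$ and $|x'-x|\le d$. The distance between $x'-3$ and $x$ is congruent to $5$ and at most $3d$, so $x'-3\notin Z$. The same argument now gives $x''\in\operatorname{supp}w$ with $x''\equiv x-4$ and $|x''-x|\le2d$. Then $|x''-x|\in\mathcal D$, a contradiction.

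Next, let $x,x'\in\operatorname{supp}w$ with $|x-x'|\le d$. By (8), none of $x-x'$ and $x-x'\pm3$ is congruent to $4$, $5$ or $6$. This forces $x\equiv x'$.

Translate $w$ so that $w_0\ne0$, and put $T=\{x:w_{10x}\ne0\}$. For $x,x'\in T$, both $10x$ and $10x'-3$ lie in $Z$. Hence $T$ is $\mathcal D_0$-free.

For $x\in T$, one has $v_{10x-f}=0$ because $f\in\mathcal D$. Also $w_{10x-f+3}=0$, because this index is congruent to $2$ and within distance $d$ of $10x$. Thus (7) gives
$$
\sum_{y\in T}h_{y-x}w_{10y}=0\qquad(x\in T).
$$
By Lemma 3.1, the pair is solvable. ∎

Say that a chain *obeys $\mathcal D$* if $S$ is $\mathcal D$-free and contains no $i\le\max\mathcal D$. Say that a cycle *obeys $\mathcal D$* if $S+N\mathbb Z$ is $\mathcal D$-free.

**Theorem 2.** *There are a two-input integer node $\Sigma_0$ and an integer $n_0$ such that the following hold.*

*(i) A chain or unit-weight cycle of copies of $\Sigma_0$ is controllable if and only if it obeys $\mathcal D$.*

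*(ii) No algorithm decides whether a given two-input integer node of dimension $n_0$ has the same controllable placements on chains as $\Sigma_0$. The same holds with unit-weight cycles in place of chains.*

*Proof.* Let $\mathcal D=\{d_1,\dots,d_m\}$, and write $\Sigma[t^{d_j}]=(A_j,B_j,H_j,I)$. Define $\Sigma_0$ by
$$
A=\operatorname{diag}(A_j-3jI)_{j=1}^m,\quad B=[B_1^\top,\dots,B_m^\top]^\top,\quad H=\operatorname{diag}(H_j)_{j=1}^m,\quad C=I .
$$
All blocks share the same two inputs. For $|c|\le1$, Example 2.1 shows that the networks formed by different blocks have their spectra in disjoint discs. Every witness is therefore supported in one block. So the whole network is controllable exactly when each block network is, and Example 2.2 gives (i).

Given $Y_1,Y_2$, append $\Sigma[g]$, of dimension $d+1$, as a further block with $j=0$. Then rescale the whole node by the constant $\Lambda$ that Lemma 2.1 assigns to $\Sigma[g]$. The resulting node $\Sigma_Y$ has a dimension $n_0$ independent of the pair. A chain or unit-weight cycle of $\Sigma_Y$ is controllable exactly when it obeys $\mathcal D$ and is controllable for $\Sigma[g]$, with $c=0$ or $c=\Lambda^{-N}$ respectively.

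Suppose that a network obeying $\mathcal D$ is uncontrollable for $\Sigma[g]$. On a chain, the vector $w$ in (4) vanishes on the first $d$ nodes. Its extension by zero to $\mathbb Z$ therefore still satisfies $Z_g(w)\subseteq S$. On a cycle, Lemma 2.1 gives a nonzero finitely supported $w$ with $Z_g(w)\subseteq S+N\mathbb Z$. In either case the pair is solvable, by Lemma 3.2.

Conversely, let the pair be solvable, and take $w$ from Lemma 3.2. Translate $w$ and choose $N$ so that
$$
S:=Z_g(w)\subseteq\{\max\mathcal D+1,\dots,N-\max\mathcal D\}.
$$
The chain and the cycle with this placement obey $\mathcal D$. Since $w_1=\dots=w_d=0$, condition (4) holds for every $c$, so both are uncontrollable.

Hence, on either topology, $\Sigma_Y$ and $\Sigma_0$ have the same controllable placements if and only if the pair is not solvable. The Fact gives (ii). ∎

**Corollary 3.1.** *Whether two integer nodes have the same controllable placements on chains is decidable for $p=1$ and undecidable for $p=2$. Moreover, no algorithm converts every two-input integer node into a finite automaton that accepts exactly the words $\delta_1\cdots\delta_N$ of its controllable chains.*

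*Proof.* The first statement follows from Theorems 1 and 2. For the second, the chains obeying $\mathcal D$ form a regular language, and equivalence of finite automata is decidable. ∎

### 3.3 Isolated undriven nodes

The rule $\mathcal D$ and the dimension $n_0$ above are very large. With more inputs, undecidability already occurs for the simplest spacing rule and in moderate dimension. Call a placement *isolated* if no edge of the network joins two undriven nodes.

**Theorem 3.** *From $Y_1,Y_2$ one can compute an integer node with $n=162$ and $p=90$, with $(A,B)$ and $(A,HC)$ controllable and $(A,C)$ observable, such that the following hold.*

*(i) If the pair is not solvable, every cycle with $|c|\le1$ and an isolated placement is controllable. So is every chain with an isolated placement whose first three nodes are driven.*

*(ii) If the pair is solvable, there is a finite set $S\subseteq\{4,5,\dots\}$ with no two consecutive elements for which all sufficiently long chains and cycles are uncontrollable, whatever their weights.*

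*Consequently, it is undecidable whether all isolated placements on unit-weight cycles are controllable. The same holds for chains whose first three nodes are driven.*

*Proof.* **The node.** Let $e_1=(1,0,\dots,0)\in\mathbb C^{1\times9}$. There are six *channels* $j=1,\dots,6$, with spaces
$$
W_1=\mathbb Ce_1,\qquad W_2=W_3=W_4=W_5=\mathbb C^{1\times9},\qquad W_6=\{z\in\mathbb C^{1\times9}:ze_1^\top=0\}.
$$
Their *delays* are $\lambda_3=\lambda_5=2$ and $\lambda_1=\lambda_2=\lambda_4=\lambda_6=3$.

A row vector $\alpha$ consists of blocks $\alpha^{j,k}\in W_j$ for $0\le k\le\lambda_j$. Thus $n=4(1+9+9+8)+3(9+9)=162$. Write $z^j=\alpha^{j,0}$ and $\hat z^j=\alpha^{j,\lambda_j}$.

Let $\alpha B$ list all $z^j$ and $\hat z^j$, so that $p=90$. Let $C=I$, and define $A$ and $H$ by
$$
\begin{aligned}
(\alpha A)^{j,k}&=\alpha^{j,k+1},&(\alpha H)^{j,k}&=-\alpha^{j,k}\qquad(k<\lambda_j),\\
(\alpha A)^{j,\lambda_j}&=R_j,&(\alpha H)^{j,\lambda_j}&=0,
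\end{aligned}
$$
where $R_1=R_4=R_6=0$ and
$$
R_2=z^2-\hat z^1-\hat z^5Y_2,\qquad R_3=z^3+z^4-\hat z^2-\hat z^3Y_1,\qquad R_5=z^5+z^6-\hat z^4 .
$$
The node of the theorem is obtained from this one by rescaling. It therefore suffices to prove (i) for the unscaled node with $|c|\le\Lambda^{-N}$.

Equations (2) become
$$
\alpha^{j,k}=(s+\tau)^kz^j,\qquad s\hat z^j=R_j,\qquad z^j_i=\hat z^j_i=0\quad(i\notin S). \tag{9}
$$
Consider a placement as in (i).

**There is no witness at $s\ne0$.** On a cycle, extend all sequences by $z_{i+N}=cz_i$. Let $j\in\{3,5\}$ and $i\in S$. Node $i-1$ is driven and $z^j_{i+1}=0$, so
$$
0=\hat z^j_{i-1}=s^2z^j_{i-1}+2sz^j_i+z^j_{i+1}=2sz^j_i .
$$
Hence channels 3 and 5 vanish. For $j\in\{1,4,6\}$, (9) gives $\hat z^j=0$, and then $z^j=0$ by (3). Finally, $R_3=s\hat z^3=0$ gives $\hat z^2=0$, and so $z^2=0$ by (3).

**A witness at $0$ makes the pair solvable.** On a cycle, apply Lemma 2.1. On a chain, extend the witness by zero to $\mathbb Z$. This preserves (9), because the first three nodes are driven and all delays are at most 3.

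In both cases one obtains finitely supported sequences $z^j$, not all zero, such that $\hat z^j_i=z^j_{i+\lambda_j}$ and
$$
z^2_i=\hat z^1_i+\hat z^5_iY_2,\qquad z^3_i+z^4_i=\hat z^2_i+\hat z^3_iY_1,\qquad z^5_i+z^6_i=\hat z^4_i \tag{10}
$$
for all $i\in\mathbb Z$. All $z^j$ and $\hat z^j$ are supported in one set with no two consecutive elements.

Call a nonzero $z^j_i$ a *packet* on channel $j$, leaving $i$ and arriving at $i-\lambda_j$. Two packets of different delays cannot leave the same point, since they would arrive at consecutive points. Likewise, they cannot arrive at the same point. Whenever one side of an equation in (10) has two terms, their delays differ. So each side involves at most one packet.

Each packet on a channel $j\ne1$ therefore has a predecessor, namely the packet on the right side of its equation. It equals that predecessor multiplied by $I$, $Y_1$ or $Y_2$. Predecessors leave from larger positions, and the supports are finite. Hence there is a packet on channel 1, which after scaling equals $e_1$.

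Follow its successors through (10). The process must stop, either on channel 6 or because a multiplication by $Y_1$ or $Y_2$ gives zero. In both cases $e_1Y_\omega e_1^\top=0$, where $\omega$ records the multiplications made. The word $\omega$ is nonempty, since $e_1e_1^\top=1$. This proves (i).

**A solvable pair gives a witness.** Let $(Y_\omega)_{11}=0$. Form a list of channels as follows. Begin with $1,2$. For each successive letter of $\omega$, append $3$ if the letter is 1, and append $4,5,2$ if it is 2. End with $4,6$.

Starting from a large position, move down by the delay of each listed channel in turn. Assign $e_1$ to the first step. Pass the value on to each next step, multiplying it by $Y_1$ after channel 3 and by $Y_2$ after channel 5. The last value is $e_1Y_\omega\in W_6$. With all other $z^j_i$ equal to zero, (10) holds.

Let $S$ be the set of visited points, translated so that $\min S=4$. Its gaps are 2 or 3. All $z^j$ vanish on nodes 1, 2 and 3, so (9) holds at $s=0$ for every $N\ge\max S$ and every $c$. This proves (ii).

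**The node conditions.** A packet needs two undriven nodes. Hence the chain with $N=4$ and $S=\{4\}$ is controllable for every pair. Both $(A,B)$ and $(A,HC)$ are then controllable, since otherwise there would be a witness supported on node 1 or on node 4, respectively. Observability follows from $C=I$. ∎

**Corollary 3.2.** *Consider either family of placements in the last statement of Theorem 3, and integer nodes with $n=162$ and $p=90$. No computable function of the node bounds the length of the shortest uncontrollable member of the family whenever one exists. Moreover, every recursively enumerable sufficient condition for controllability of the whole family misses infinitely many nodes that have this property.*

*Proof.* A computable bound would reduce the question to finitely many rank tests. The nodes with an uncontrollable member can be enumerated. If all but finitely many of the other nodes could also be enumerated, the question would be decidable. ∎

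The number three in Theorem 3 cannot be lowered. In the next theorem, a placement on a chain is written as the word $\delta_1\cdots\delta_N$.

**Theorem 4.** *For any node of dimension $n$, the following hold.*

*(i) All isolated chain placements with node 1 driven are controllable if and only if $10$ is controllable.*

*(ii) All isolated chain placements with nodes 1 and 2 driven are controllable if and only if $1(10)^{n+1}$ is controllable.*

*Proof.* Only sufficiency needs proof. A prefix of a controllable word is controllable, since a witness can be extended by zeros. A concatenation of two controllable words is also controllable, since a solution of (2) must vanish on the second word and then on the first. Every word in (i) is a concatenation of copies of $1$ and $10$, which proves (i).

For (ii), cut the word immediately before every occurrence of $11$, including overlapping occurrences. Each piece is a prefix of some $1(10)^j$. It suffices to show that all these words are controllable. Suppose that $j$ is the least exception, so that $j>n+1$, and take a witness at some $s$.

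For this $s$, let $\mathcal V_k$ be the space of first blocks $\alpha_1$ of the solutions of (2) for $(10)^k$, with $\mathcal V_0=\{0\}$. These spaces increase with $k$, and $\mathcal V_{k+1}$ is obtained from $\mathcal V_k$ by a rule independent of $k$. Hence $\mathcal V_k=\mathcal V_n$ for $k\ge n$.

The witness for $1(10)^j=110(10)^{j-1}$ has $\alpha_4\in\mathcal V_{j-1}=\mathcal V_n$. If $(\alpha_1,\alpha_2,\alpha_3)\ne0$, replace its tail by a solution for $(10)^n$ with the same first block. This gives a witness for $1(10)^{n+1}$. Otherwise, $(\alpha_3,\alpha_4,\dots)$ is a witness for $1(10)^{j-1}$. Both cases are contradictions. ∎

## 4 Conclusions

The length-independent chain criterion of [1] extends to all nodes with one external input and to all placements. With two inputs, it is undecidable even whether one fixed spacing rule is the correct criterion. Tolerance of non-adjacent actuator failures is undecidable on unit-weight cycles, although each individual cycle can be tested in polynomial time. On chains, that question passes from a single rank test to undecidability when the number of protected head nodes rises from two to three.

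The sharpness of both thresholds has been proved for chains only, and the dimensions have not been optimized. This paper does not settle whether two inputs and the non-adjacency rule together already give undecidability.
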